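# Variance Reduction with Sparse Gradients of Unknown Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** SpiderBoost and PAGE find an $\epsilon$-stationary point of a smooth sum of $n$ functions on $\mathbb R^d$ with about $(\sigma/\epsilon\wedge\sqrt n)L\Delta/\epsilon^2$ gradients. Elibol, Lei and Jordan (2020) charge $1/d$ for a partial derivative. They recover this rate, and gain a factor $\sqrt{k/d}$ provided that their algorithm predicts the $k$ important coordinates well. We prove a gain that needs no such proviso. For every smooth finite sum, the $k$ largest coordinates of the gradient can be given norm at most $\epsilon$ at a cost in which, up to logarithms, $\sigma/\epsilon\wedge\sqrt n$ is replaced by $(k/d)(\sigma/\epsilon)\wedge\sqrt{kn/d}$ plus a search term of at most $\sqrt k$. Ordinary stationary points are found at the same cost, with $k$ equal to the effective sparsity of the full gradient. That sparsity need not be known, the support may move, and the component gradients may be dense. A lower bound for all randomized algorithms shows that the new rate is optimal up to logarithms in an explicit range of parameters.

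## 1 Introduction

We look for approximate stationary points of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

where each $\nabla f_i$ is $L$-Lipschitz. Let $\Delta$ bound the initial gap, let $\sigma^2$ bound the variance of a stochastic gradient, and put

$$T=\frac{L\Delta}{\epsilon^2},\qquad B=n\wedge\frac{\sigma^2}{\epsilon^2}.$$

Recursive variance reduction, introduced by Nguyen et al. (2017), reaches gradient norm $\epsilon$ with $O(B+\sqrt B\,T)$ component gradients. This is the rate of SPIDER (Fang et al., 2018), SpiderBoost (Wang et al., 2019) and PAGE (Li et al., 2021). For methods that query whole gradients, the finite-sum rate is optimal even with individually smooth components (Peng et al., 2026). The stochastic rate is optimal under mean-squared smoothness (Arjevani et al., 2023).

Elibol, Lei and Jordan (2020) proposed to compute only $k$ coordinates of each small-batch gradient, at cost $k/d$. Their Theorem 1 recovers the rate $\sqrt B\,T$, and their Theorem 2 conditionally improves it by a factor $\sqrt{k/d}$. This leaves three gaps. First, the condition concerns the run of the algorithm: its memory vector is assumed to locate the important coordinates. Second, the condition involves the individual components, whose gradients may be dense even when $\nabla f$ is sparse. Third, no lower bound indicates how large a gain is possible.

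We address these by working in the top-$k$ norm, which is the Euclidean norm of the $k$ largest coordinates. Theorem 1 bounds the cost of stationarity in this norm with no sparsity assumption. Theorem 2 converts it into a bound for $\|\nabla f\|\le\epsilon$ in terms of two parameters $s,q\le d$ that every instance has. Here $s$ is the effective sparsity of $\nabla f$, and $q$ measures how widely the noise is spread over the coordinates. Theorem 3 is the lower bound. The table compares the guarantees for $\|\nabla f\|\le\epsilon$, omitting logarithms and the cost $B$ of one large batch.

| Result | Extra hypothesis | Cost divided by $T$ |
|---|---|---|
| SpiderBoost; PAGE; Elibol et al., Theorem 1 | none | $\frac\sigma\epsilon\wedge\sqrt n$ |
| Elibol et al., Theorem 2 | memory vector predicts well | $\sqrt{\frac kd}\left(\frac\sigma\epsilon\wedge\sqrt n\right)$ |
| Theorem 2 below | none | $\left(\frac sd\frac\sigma\epsilon\wedge\frac{\sqrt{sq}}d\sqrt n\right)+\left(\sqrt s\wedge\sqrt B\wedge s\sqrt{\frac Bd}\right)$ |

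The last entry never exceeds $2\sqrt B$. When $n=d$ and $s=O(1)$, for example, it is $O(1)$ in place of $\sqrt n$.

Gradient sparsity has also been exploited in zeroth-order optimization (Balasubramanian and Ghadimi, 2018; Cai et al., 2020; Qiu and Tong, 2024), including with unknown sparsity level (Grapiglia and McKenzie, 2025). There, two function values measure an arbitrary linear combination of gradient coordinates, which a partial derivative does not do. Approximate greedy coordinate selection has been studied for structured convex problems (Dhillon et al., 2011; Salehi et al., 2018). Dorn (2026) studies unknown sparsity across components rather than coordinates.

Section 2 describes the estimators and the algorithm, and Section 3 states the guarantees. All proofs are in Appendix A.

## 2 Stochastic Variance Reduction in the Top-$k$ Norm

Let $\operatorname{top}_k(g)$ keep $k$ entries of $g$ of largest absolute value and set the others to zero. Then

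$$\|g\|_{(k)}:=\|\operatorname{top}_k(g)\|=\max\{\langle g,h\rangle:\ \|h\|\le1,\ h\text{ is }k\text{-sparse}\}$$

is a norm, and $\|g\|_{(k)}\le\|g\|\wedge\sqrt k\,\|g\|_\infty$. Accuracy $\epsilon$ in this norm therefore needs only accuracy $\epsilon/\sqrt k$ in each coordinate. The difficulty is that the noise may be spread unevenly over the coordinates, in a pattern that changes from step to step.

Our first estimator measures this pattern with a pilot sample, in the manner of Dagum et al. (2000). Fix points $x,y$, a bound $G\ge L\|y-x\|$, a tolerance $\tau>0$ and $\lambda\ge1$. For uniform $i\in[n]$, let

$$X_\ell=\partial_\ell f_i(y)-\partial_\ell f_i(x),\qquad v_\ell(x,y)=\operatorname{Var}X_\ell .$$

The estimator $\mathrm{Coord}(x,y)$ does the following for each coordinate $\ell$.

1. Draw $m=\lceil4\lambda G/\tau\rceil$ pairs $(X_\ell,X_\ell')$, all entries independent. Let $\hat v_\ell$ be the average of $(X_\ell-X_\ell')^2/2$.
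2. Set $b_\ell=\lceil6\lambda(\hat v_\ell+G\tau)/\tau^2\rceil$. Return the average of $b_\ell$ new copies of $X_\ell$, or the exact mean if $b_\ell\ge n$.

**Lemma 1.** *With probability at least $1-4de^{-\lambda}$, $\mathrm{Coord}(x,y)$ is within $\tau$ of $\nabla f(y)-\nabla f(x)$ in every coordinate, and the number of partial derivatives it uses is*

$$O\Big(d+\frac{d\lambda G}\tau+\sum_{\ell=1}^d\Big(n\wedge\frac{\lambda v_\ell(x,y)}{\tau^2}\Big)\Big).$$

The pilot cost is linear in $G/\tau$ rather than quadratic, which makes it affordable for long displacements.

A second estimator, $\mathrm{Transp}$, is described in Section 2.1. We also use two standard estimators with Euclidean accuracy $\sqrt k\,\tau$, both given by the median of means (Lemma 3):

- $\mathrm{Dense}(x,y)$ estimates $\nabla f(y)-\nabla f(x)$ from samples $\nabla f_i(y)-\nabla f_i(x)$, using the variance bound $G^2$.
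- $\mathrm{Fresh}(x)$ estimates $\nabla f(x)$ from samples $\nabla f_i(x)$, using the variance bound $\sigma^2$. It computes $\nabla f(x)$ exactly if that is cheaper.

> **Algorithm 1: Top-$k$ descent with dyadic variance reduction.**
>
> **Input:** $x_0$, $k$, accuracy $\epsilon$, failure probability $\delta$, and a mode (*coordinate*, *transposed* or *dense*).
>
> Set $\eta=\frac\epsilon{2L}$, $N=\lfloor8T\rfloor$, $H=\lfloor\log_2N\rfloor+2$, $\tau=\frac{\epsilon}{4H\sqrt k}$, $\lambda=\log\frac{4d(N+1)}\delta$, and $\nu_0=\mathrm{Fresh}(x_0)$.
>
> For $t=0,\dots,N$:
>
> 1. If $t\ge1$, let $r$ be the largest power of two dividing $t$, and put $G=r\epsilon/2$. Compute $\nu_t$ according to the mode.
>    - *Coordinate:* $\nu_t=\nu_{t-r}+\mathrm{Coord}(x_{t-r},x_t)$.
>    - *Transposed:* $\nu_t=\nu_{t-r}+\mathrm{Transp}(x_{t-r},\dots,x_t)$ if $k^2r^2\le dB$, and $\nu_t=\mathrm{Fresh}(x_t)$ otherwise.
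>    - *Dense:* $\nu_t=\nu_{t-r}+\mathrm{Dense}(x_{t-r},x_t)$ if $r^2\le B$, and $\nu_t=\mathrm{Fresh}(x_t)$ otherwise.
> 2. If $\|\nu_t\|_{(k)}\le3\epsilon/4$ or $t=N$, return $x_{\rm out}=x_t$.
> 3. Set $x_{t+1}=x_t-\eta\operatorname{top}_k(\nu_t)/\|\nu_t\|_{(k)}$.

Normalized steps are taken from SPIDER. Nested reference points go back to Zhou et al. (2018), and the binary-tree form is used by Asi et al. (2021) and Arora et al. (2023). Here the tree ensures that each $\nu_t$ contains only logarithmically many errors, so the estimators need not be unbiased.

### 2.1 Transposed queries

$\mathrm{Coord}$ visits every coordinate. This can be avoided because the steps are sparse. The change of $\partial_\ell f$ along $e_j$ is governed by $\partial_j\partial_\ell f$, which also governs the change of $\partial_jf$ along $e_\ell$. So the single derivative $\partial_jf$, evaluated at randomly perturbed points, carries information on how all $d$ coordinates changed.

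Consider a path $x_{t-r},\dots,x_t$ with $k$-sparse steps $h_a=x_{a+1}-x_a$ and $L\sum_a\|h_a\|\le G$. Let $W=\sum_a\|h_a\|_1$ and $\mu=\tau/(4L\sqrt d)$. Draw $(a,j)$ with probability $|h_{a,j}|/W$. Independently draw $i$ uniform on $[n]$, $\vartheta$ uniform on $[0,1]$, and $w\sim\mathcal N(0,I_d)$. With $p=x_a+\vartheta h_a$, set

$$Z=W\operatorname{sign}(h_{a,j})\,\frac{\partial_jf_i(p+\mu w)-\partial_jf_i(p-\mu w)}{2\mu}\;w. \tag{1}$$

$\mathrm{Transp}$ draws one collection of independent copies of $Z$. It applies the median of means to each coordinate, with accuracy $\tau/2$ and variance bound $7kG^2$.

**Lemma 2.** *$\mathrm{Transp}$ uses $O(\lambda(1+kG^2/\tau^2))$ partial derivatives. With probability at least $1-de^{-\lambda}$, it is within $\tau$ of $\nabla f(x_t)-\nabla f(x_{t-r})$ in every coordinate.*

The lemma does not require $f$ to be twice differentiable. Formula (1) builds on Gaussian smoothing (Nesterov and Spokoiny, 2017), symmetric differences (Shamir, 2017), and the integration of Hessian-vector products along a path (Arjevani et al., 2020). Powell and Toint (1979) used Hessian symmetry to save gradient evaluations when estimating sparse Hessians.

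## 3 Theoretical Complexity Analysis

### 3.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for minimum and maximum, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We assume throughout:

**A1.** Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y$.

The algorithm is given $L$ and numbers $\Delta,\sigma$ such that

$$f(x_0)-\inf f\le\Delta,\qquad \sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2 .$$

The value $\sigma=\infty$ is allowed. Elibol et al. bound the uncentered second moment, so their $\sigma$ is valid here. We take $\epsilon\le\sigma\wedge\sqrt{L\Delta}$, so that $B,T\ge1$.

A query returns one number $\partial_\ell f_i(x)$ and costs $1/d$, as in their model. Other computation is not counted. The notation $\tilde O$ hides a fixed power of $\log(2dT/\delta)$. Define the *estimation term* and the *search term*

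$$E_k=\frac kd\,\frac\sigma\epsilon\ \wedge\ \sqrt{\frac{kn}d},\qquad S_k=\sqrt k\ \wedge\ \sqrt B\ \wedge\ k\sqrt{\frac Bd}.$$

Both are at most $\sqrt B$.

### 3.2 Worst-case guarantee

**Theorem 1.** *Let $k\in[d]$ and $\delta\in(0,1)$. Run Algorithm 1 in coordinate, transposed or dense mode according to which of $E_k+\sqrt k$, $k\sqrt{B/d}$ and $\sqrt B$ is smallest. With probability at least $1-\delta$,*

$$\|\nabla f(x_{\rm out})\|_{(k)}\le\epsilon,\qquad f(x_{\rm out})\le f(x_0),$$

*and the total cost is*

$$\tilde O\Big(B+(E_k+S_k)\frac{L\Delta}{\epsilon^2}\Big).$$

For $k=d$ this is the worst-case rate of Elibol et al., up to logarithms. In general,

$$E_k+S_k\le2\sqrt{\frac{k}{B\wedge d}}\;\sqrt B ,$$

so the coefficient of $T$ improves whenever $k\ll B\wedge d$. The transposed mode gives a gain even for $n=1$. It then uses $\tilde O(d+k\sqrt d\,T)$ partial derivatives, against $O(dT)$ for gradient descent.

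### 3.3 Data adaptive analysis

Let $\mathcal X=\{x:f(x)\le f(x_0)\}$. The *effective sparsity* $s$ is the least integer in $[d]$ such that, for all $x\in\mathcal X$,

$$\|\nabla f(x)\|>\epsilon/2\quad\Longrightarrow\quad\|\nabla f(x)\|_{(s)}>\epsilon/4. \tag{2}$$

For (2), it suffices that the $s$ largest coordinates of $\nabla f(x)$ carry a quarter of its squared norm. These coordinates may depend on $x$ in any way.

Let $q$ be the least nonnegative number such that

$$\sum_{\ell=1}^d\sqrt{v_\ell(x,y)}\le\sqrt q\,L\|x-y\|\qquad\text{for all }x,y\in\mathcal X. \tag{3}$$

By A1 and the Cauchy–Schwarz inequality, $q\le d$.

**Theorem 2.** *There is an algorithm, given neither $s$ nor $q$, that with probability at least $1-\delta$ returns a point with $\|\nabla f(x_{\rm out})\|\le\epsilon$ at cost*

$$\tilde O\left(B+\left[\Big(\frac sd\,\frac\sigma\epsilon\ \wedge\ \frac{\sqrt{sq}}d\sqrt n\Big)+S_s\right]\frac{L\Delta}{\epsilon^2}\right).$$

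Apart from the search term, the stochastic rate gains the factor $s/d$. This is the square of the gain in Theorem 2 of Elibol et al. at sparsity $s$. The finite-sum rate gains $\sqrt{s/d}$ for arbitrary components, and $s/d$ when $q=O(s)$. Their hypothesis concerns the trajectory of their algorithm and is not formally comparable with (2), which concerns $f$ alone.

### 3.4 Lower bound

Put $\Lambda=\log(e\,nd)$ and $\rho_*=(d/k)E_k=\frac\sigma\epsilon\wedge\sqrt{nd/k}$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Suppose*

$$d\ge C\Lambda,\qquad \rho_*\ge C\Lambda\,d/k,\qquad C\Lambda\rho_*\le T\le\rho_*^2. \tag{4}$$

*For every randomized algorithm of cost at most $E_kT/(C\Lambda^4)$, there is an instance satisfying A1, $f(x_0)-\inf f\le\Delta$ and $\sup_{i,x}\|\nabla f_i(x)\|\le\sigma$ on which*

$$\mathbb P\big(\|\nabla f(x_{\rm out})\|_{(k)}\le\epsilon\big)\le1/4 .$$

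If $n\ge d$ and $\sigma/\epsilon\ge d/\sqrt k$, then $S_k\le E_k$. Under (4), Theorem 1 is then optimal up to logarithms and the additive term $B$. When $\sigma=\infty$, (4) also gives $B\le E_kT$, so the complexity is $\sqrt{kn/d}\;L\Delta/\epsilon^2$ up to logarithms.

One can also apply Theorem 3 with both the dimension and $k$ equal to some $s_0\le d$, and then add $d-s_0$ unused variables. The resulting instances have $s,q\le s_0$ and require cost $(s_0/d)\sqrt B\,T$ up to logarithms. In the corresponding range (4), this matches the first term in the bracket of Theorem 2 at $s=q=s_0$.

## 4 Conclusion

Sparsity of the full gradient alone lowers the cost of variance reduction, and no prediction of the support is needed. When $s=q=d$, our bound is that of PAGE up to logarithms. We have not shown that the search term is optimal, and the lower bound is limited to the range (4). The results concern query complexity. Turning them into running-time gains requires models in which individual partial derivatives are cheap.

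## A Technical Proofs

### A.1 Preparatory results

**Lemma 3** (median of means; Nemirovski and Yudin, 1983). *Let $Y$ be a random vector with $\operatorname{Var}Y\le V^2$, and let $a>0$ and $\lambda\ge1$. From $O(\lambda(1+V^2/a^2))$ independent copies one can compute a point within distance $a$ of $\mathbb EY$, with probability at least $1-e^{-\lambda}$.*

*Proof.* Form $\lceil8\lambda\rceil$ averages of $\lceil36V^2/a^2\rceil$ copies each. By Chebyshev's inequality, each average is within $a/3$ of $\mathbb EY$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-e^{-\lambda}$. Return an average that is within $2a/3$ of more than half of the averages. On this event one exists, and it is within $a$ of $\mathbb EY$. ∎

**Proof of Lemma 1.** Fix $\ell$ and drop it from the notation. By A1, $|X|\le G$. So $(X-X')^2/2$ lies in $[0,2G^2]$, has mean $v$, and has variance at most $2G^2v$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,

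$$|\hat v-v|\le\sqrt{\frac{4G^2v\lambda}m}+\frac{4G^2\lambda}{3m}\le\frac v2+\frac{4G^2\lambda}m\le\frac v2+G\tau .$$

Condition on such a pilot sample. Then

$$v\le2(\hat v+G\tau),\qquad b\le1+\frac{9\lambda v}{\tau^2}+\frac{12\lambda G}\tau .$$

If $b\ge n$, the answer is exact. Otherwise, Bernstein's inequality bounds the probability of an error above $\tau$ by

$$2\exp\Big(-\frac{b\tau^2}{2v+4G\tau/3}\Big)\le2e^{-\lambda},$$

because $2v+4G\tau/3\le6(\hat v+G\tau)$. The coordinate uses $4m+2(n\wedge b)$ queries. Sum over $\ell$ and take a union bound. ∎

**Proof of Lemma 2.** Let $f^\mu(x)=\mathbb Ef(x+\mu w)$. Since $\nabla f$ is Lipschitz, $f^\mu$ is infinitely differentiable, and

$$\nabla f^\mu(x)=\mathbb E\nabla f(x+\mu w),\qquad\|\nabla f^\mu(x)-\nabla f(x)\|\le L\mu\sqrt d=\tau/4 .$$

Differentiating the Gaussian density and using the symmetry of $w$ gives

$$\nabla\partial_jf^\mu(p)=\mathbb E\Big[\frac{\partial_jf(p+\mu w)-\partial_jf(p-\mu w)}{2\mu}\,w\Big].$$

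Since $\nabla\partial_jf^\mu=\partial_j\nabla f^\mu$,

$$\mathbb EZ=\sum_a\int_0^1\sum_jh_{a,j}\,\partial_j\nabla f^\mu(x_a+\vartheta h_a)\,d\vartheta=\nabla f^\mu(x_t)-\nabla f^\mu(x_{t-r}).$$

The bias of $Z$ is therefore at most $\tau/2$.

Fix $a,j,i,\vartheta$, and let $\phi(w)$ be the difference quotient in (1). It is odd and $L$-Lipschitz in $w$. Gaussian concentration gives $\mathbb P(|\phi|>u)\le2e^{-u^2/(2L^2)}$, and hence $\mathbb E\phi^4\le16L^4$. By Cauchy–Schwarz, $\mathbb E[\phi^2w_\ell^2]\le\sqrt{48}\,L^2\le7L^2$.

The steps are $k$-sparse, so $LW\le\sqrt k\,G$. Thus $\mathbb EZ_\ell^2\le7kG^2$. Each copy of $Z$ takes two queries. Lemma 3 and a union bound over $\ell$ finish the proof. ∎

### A.2 Analysis of a single update

Call an estimator call in Algorithm 1 *successful* if the conclusion of its lemma holds. All steps are $k$-sparse and have length $\eta$, so the hypotheses on $G=Lr\eta$ always hold. Given the past, each call therefore fails with probability at most $4de^{-\lambda}=\delta/(N+1)$. A successful call has error at most $\sqrt k\,\tau=\epsilon/(4H)$ in the top-$k$ norm.

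**Lemma 4.** *Suppose that the call at time $t\ge1$ is successful and that $x_{t-r},x_t\in\mathcal X$. Then its cost is $\tilde O(rM)$, where $M$ is given by*

| *Mode* | $M$ |
|---|---|
| *coordinate* | $\sqrt k+\big(\frac kd\frac\sigma\epsilon\wedge\frac{\sqrt{kqn}}d\big)$ |
| *transposed* | $k\sqrt{B/d}$ |
| *dense* | $\sqrt B$ |

*Proof.* We have $G/\tau=2H\sqrt k\,r$, and $\mathrm{Fresh}$ costs $\tilde O(B)$. We repeatedly use $a\wedge b\le\sqrt{ab}$.

The dense mode costs $\tilde O(r^2\wedge B)=\tilde O(r\sqrt B)$ by Lemma 3. The transposed mode costs $\tilde O((k^2r^2/d)\wedge B)=\tilde O(rk\sqrt{B/d})$ by Lemma 2.

In coordinate mode, the first two terms of Lemma 1 give $\tilde O(rd\sqrt k)$ queries. For the third term, note that

$$\sum_\ell v_\ell=\operatorname{Var}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-r})\big)\le G^2\wedge4\sigma^2\le2G\sigma .$$

So that term is at most $2\lambda G\sigma/\tau^2=\tilde O(rk\sigma/\epsilon)$. By (3), it is also at most

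$$\frac{\sqrt{n\lambda}}\tau\sum_\ell\sqrt{v_\ell}\le\frac{\sqrt{n\lambda q}\,G}\tau=\tilde O\big(r\sqrt{kqn}\big).$$

Dividing by $d$ gives the cost. ∎

### A.3 Complexity analysis

**Proof of Theorem 1.** With probability at least $1-\delta$, all calls are successful. We work on this event.

Passing from $t$ to $t-r$ removes one nonzero binary digit of $t$. Thus $\nu_t$ is one fresh estimate plus at most $H-1$ estimates of differences, whose targets telescope to $\nabla f(x_t)$. Hence

$$\|\nu_t-\nabla f(x_t)\|_{(k)}\le\epsilon/4. \tag{5}$$

Suppose $\|\nu_t\|_{(k)}>3\epsilon/4$. The vector $h=\operatorname{top}_k(\nu_t)/\|\nu_t\|_{(k)}$ is a $k$-sparse unit vector, so (5) gives $\langle\nabla f(x_t),h\rangle\ge\epsilon/2$. By A1,

$$f(x_t-\eta h)\le f(x_t)-\frac{\eta\epsilon}2+\frac{L\eta^2}2=f(x_t)-\frac{\epsilon^2}{8L}.$$

In particular, all iterates lie in $\mathcal X$. This decrease cannot occur for every $t=0,\dots,N$, since $(N+1)\epsilon^2/(8L)>\Delta$. The algorithm therefore returns at a time when $\|\nu_t\|_{(k)}\le3\epsilon/4$, and (5) gives $\|\nabla f(x_{\rm out})\|_{(k)}\le\epsilon$.

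There are at most $H$ values of $r$, and each occurs at most $N/r$ times. By Lemma 4, the total cost in any mode is

$$\tilde O(B+MT). \tag{6}$$

Since $q\le d$, the selected mode has

$$M\le(E_k+\sqrt k)\wedge k\sqrt{B/d}\wedge\sqrt B\le E_k+S_k .\qquad∎$$

**Proof of Theorem 2.** For each mode, define the following process. For $k=2^j\wedge d$ with $j=0,\dots,\lceil\log_2d\rceil$, run Algorithm 1 from $x_0$ with accuracy $\epsilon/4$. Then estimate the gradient at its output to Euclidean accuracy $\epsilon/4$, at cost $\tilde O(B)$. Accept the output if this estimate has norm at most $3\epsilon/4$.

Interleave the three processes one query at a time, and stop at the first acceptance. Give each run and each test failure probability $\delta/(6(2+\log_2d))$. Then all of them succeed with probability at least $1-\delta$.

On that event, any accepted point has gradient norm at most $\epsilon$. In each process, the first $k\ge s$ satisfies $k\le2s$. The output $x$ of that run lies in $\mathcal X$ and has $\|\nabla f(x)\|_{(s)}\le\epsilon/4$. By (2), $\|\nabla f(x)\|\le\epsilon/2$, so $x$ is accepted.

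Each process therefore accepts within cost (6), with $M$ evaluated at $k=s$. Interleaving costs at most three times the cheapest process. The smallest of the three values of $M$ is at most the bracket in the theorem. ∎

### A.4 Proof of the lower bound

The instance hides a descending valley, as in Vavasis (1993). The radial map is from Carmon et al. (2020). Weakly biased components, threshold gates and the counting of fast stages are as in Peng et al. (2026). The information bound follows the approach of Arias-Castro et al. (2013) to adaptive sensing.

Two further features are needed here. The stages reuse two blocks of variables, so that each stage can hide a sparse vector among about $d/2$ coordinates. Also, an $\ell_1$-type penalty prevents the dense noise from creating points that are stationary in the top-$k$ norm.

**Construction.** Let $D=\lfloor(d-1)/2\rfloor$ and write $x=(\theta,y^0,y^1)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$. Any remaining variable is unused. Write $y^t$ for $y^{t\bmod2}$. Fix integers $1\le K\le D/4$ and $J\ge2$, and a real number $\rho\ge J\vee(D/K)$.

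The data of stage $t\in[J]$ are vectors $u_t,\zeta_{t,1},\dots,\zeta_{t,n}\in\mathbb R^D$. Let $\bar\zeta_t=\frac1n\sum_i\zeta_{t,i}$. For a small constant $\beta$ chosen below, call the data *regular* if, for all $t$ and $i$,

$$1\le\|u_t\|\le2,\qquad\|u_t\|_1\le4\sqrt K,\qquad\|\zeta_{t,i}\|\le2\rho,\qquad\|\bar\zeta_t\|_\infty\le\beta/\sqrt K .$$

Fix nondecreasing $C^\infty$ functions as follows:

- $\gamma$ is $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$.
- $\Gamma$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac38,\infty)$, with $\Gamma'>0$ in between.
- $\psi(z)=2+z$ for $z\le\frac38$, and $\psi$ is constant on $[\frac12,\infty)$.
- $\varphi$ is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

Fix also a $C^\infty$ function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[\frac13,\frac23]$ and vanishes outside $[\frac16,\frac56]$.

Put $\pi(y)=y/\sqrt{1+\|y\|^2}$. Set $z_0=1$ and $z_t=\langle u_t,\pi(y^t)\rangle$ for $t\ge1$. Define $\chi=1$ for $\theta\le0$, $\chi=\Gamma(z_J)$ for $\theta\ge J$, and

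$$\chi=(1-\varphi(\theta-t))\Gamma(z_t)+\varphi(\theta-t)\Gamma(z_{t+1})\qquad\text{for }\theta\in[t,t+1],\ 0\le t<J.$$

These pieces join smoothly. Finally, let

$$\begin{aligned}
A(\theta)&=2+2\int_0^\theta(1-\varphi(a-J))\,da,\\
U&=\sum_{t=0}^{J-1}\omega(\theta-t)\big[\gamma(z_t)\psi(z_{t+1})+\gamma(z_{t+1})\psi(z_t)\big],\\
V_i&=\sum_{t=0}^{J-1}\omega(\theta-t)\,\gamma(z_t)\,\langle\zeta_{t+1,i},\pi(y^{t+1})\rangle,\\
P(y)&=\sqrt{1+\|y\|^2}+\frac1{\sqrt K}\sum_{\ell=1}^D\sqrt{K/D^2+y_\ell^2},\qquad\Pi=P(y^0)+P(y^1),\\
F_i&=\theta-A(\theta)\chi-\kappa U-\kappa V_i+\alpha\Pi .
\end{aligned}$$

Let $F$ and $\bar V$ be the averages of $F_i$ and $V_i$. Note that $A(\theta)=2+2\theta$ for $\theta\le J$, and that $A\le2J+4$ everywhere.

**Lemma 5.** *There are universal constants $\kappa,\alpha,\beta,c_0,C_0>0$ such that, for regular data:*

*(a) $\|\nabla F_i\|\le C_0\rho$ and $\|\nabla^2F_i\|_{\rm op}\le C_0\rho$ everywhere, and $F(0)-\inf F\le C_0J$;*

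*(b) $\|\nabla F(x)\|_{(K)}>c_0$ whenever $z_J(x)<1/8$.*

*Proof.* The constants will satisfy $\beta\le\alpha\le\kappa\le1/8$. Define the norm $|h|_K=\|h\|+\|h\|_1/\sqrt K$. Every entry of a vector $g$ outside its top $K$ has absolute value at most $\|g\|_{(K)}/\sqrt K$. This gives the first inequality below, and the others follow from the definitions:

$$\langle g,h\rangle\le\|g\|_{(K)}|h|_K,\qquad|y|_K\vee2\le P(y)\le|y|_K+2,\qquad|\langle\bar\zeta_t,h\rangle|\le\beta|h|_K. \tag{7}$$

(a) The map $\pi$ and its first two derivatives are bounded by universal constants in operator norm. The same therefore holds for $z_t$ and $\langle\zeta_{t,i},\pi\rangle/\rho$. At most one summand of $U$ or $V_i$ is nonzero near any point, so it also holds for $\chi$, $U$ and $V_i/\rho$.

For $\theta\ge0$, we have $0\le A\le2J+4$, and $A'$ and $A''$ are bounded. For $\theta\le0$, we have $\theta-A\chi=-\theta-2$. Also $\|\nabla P\|\le1+\sqrt{D/K}$ and $\|\nabla^2P\|_{\rm op}\le1+D/K$. The derivative bounds now follow from $\rho\ge J\vee(D/K)$.

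For the gap, $\theta-A\chi\ge-2J-4$, $U$ is bounded, and $|\bar V|\le\beta\Pi\le\alpha\Pi$ by (7). Finally, $F(0)=-2+4\alpha<0$.

(b) If $\theta<0$, then $\partial_\theta F=-1$. If $\theta\ge J$ and $z_J<1/8$, then $\partial_\theta F=1$. So let $\theta\in[t,t+1)$ with $0\le t<J$, and suppose for contradiction that $\|\nabla F(x)\|_{(K)}\le c_0$.

View $\Phi=\theta-A\chi-\kappa U$ as a function of $(\theta,z_t,z_{t+1})$, and put $a_j=-\partial\Phi/\partial z_j$ for $j\in\{t,t+1\}$. Since $|z_j|\le2$, we have $\psi(z_j)\ge0$. Hence $a_j$ is a sum of nonnegative terms. It vanishes when $z_j\ge1/2$, and in particular when $j=0$.

*Step 1: a test direction.* Put $u_0=0$. Let $h$ have $\theta$-component $0$ and component $y^j-2u_j$ in block $y^j$, for $j=t,t+1$. Since $|2u_j|_K\le12$ and $\Pi\ge4$, we have $|h|_K\le\Pi+24\le7\Pi$.

For $j\ge1$, write $R_j=\sqrt{1+\|y^j\|^2}\le\Pi$. The derivatives along $h$ are

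$$\partial_h\pi(y^j)=\frac{\pi(y^j)}{R_j^2}-\frac{2u_j}{R_j}+\frac{2z_j\pi(y^j)}{R_j},\qquad\partial_hz_j=\frac{z_j}{R_j^2}-\frac{2(\|u_j\|^2-z_j^2)}{R_j}.$$

If $0\le z_j\le1/2$, then $\partial_hz_j\le-1/R_j$. If $z_j<0$, then $\partial_hz_j\le-2/R_j^3$, because $z_j^2\le\|u_j\|^2(1-R_j^{-2})$. Therefore

$$\partial_h\Phi\ge(a_t+a_{t+1})\Pi^{-3}.$$

Since $P$ is convex and $P(2u_j)\le14$, we have $\partial_h\Pi\ge\Pi-28$.

The formulas above also give $|\partial_hz_j|\le10$ and $|\partial_h\pi(y^j)|_K\le8\Pi$. By (7), there is a constant $C_1\ge1$, depending only on the fixed scalar functions, such that

$$|\partial_h\bar V|\le C_1\beta\Pi,\qquad|\partial_\theta\bar V|\le C_1\beta\Pi,\qquad|\partial_\theta U|\le C_1 .$$

Combining these estimates with (7),

$$7c_0\Pi\ \ge\ \partial_hF\ \ge\ (a_t+a_{t+1})\Pi^{-3}+\alpha(\Pi-28)-C_1\beta\Pi .$$

Now choose

$$\kappa=\frac1{8C_1}\wedge\min\{\Gamma'(z):\tfrac14\le\Gamma(z)\le\tfrac34\},\quad\alpha=\frac\kappa{56^4},\quad\beta=\frac\alpha{4C_1},\quad c_0=\frac\alpha{28}.$$

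Then $(a_t+a_{t+1})\Pi^{-3}+\alpha\Pi/2\le28\alpha$. It follows that $\Pi\le56$, and then that

$$a_t+a_{t+1}<\kappa,\qquad|\partial_\theta(\theta-A\chi)|\le c_0+\kappa C_1+56C_1\beta<\tfrac12. \tag{8}$$

*Step 2: (8) is impossible.* Suppose first that $\theta-t\notin[\frac13,\frac23]$. Then $\chi=\Gamma(z_j)$ locally for one $j\in\{t,t+1\}$, and $\partial_\theta(\theta-A\chi)=1-2\Gamma(z_j)$. By (8), $\Gamma(z_j)\in[\frac14,\frac34]$. Hence $a_j\ge A\Gamma'(z_j)\ge\kappa$, a contradiction.

Suppose next that $\theta-t\in[\frac13,\frac23]$, so that $\omega(\theta-t)=1$. If both $z_t$ and $z_{t+1}$ are at most $\frac14$, then $\partial_\theta(\theta-A\chi)=1$, contradicting (8).

Otherwise some $z_j>\frac14$, and the other index $j'$ satisfies $a_{j'}\ge\kappa\psi'(z_{j'})$. By (8), this forces $z_{j'}>\frac38$. Exchanging $j$ and $j'$ then gives $z_j>\frac38$. So $\Gamma(z_t)=\Gamma(z_{t+1})=1$ and $\partial_\theta(\theta-A\chi)=-1$, again contradicting (8). ∎

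**Random data.** Draw all data independently. Each coordinate of $u_t$ equals $K^{-1/2}$ or $-K^{-1/2}$ with probability $K/D$ each, and is $0$ otherwise. Each $\zeta_{t,i}$ is $\mathcal N(0,\rho^2I_D/D)$. For fixed $p$ with $\|p\|\le1$, Hoeffding's inequality conditional on the support of $u_t$ gives

$$\mathbb P(\langle u_t,p\rangle\ge1/8)\le e^{-K/128}. \tag{9}$$

**Lemma 6.** *Consider one stage $(u,\zeta_1,\dots,\zeta_n)$. A deterministic strategy makes at most $Q$ measurements $\langle w,u+\zeta_i\rangle$, choosing each pair $(i,w)$ adaptively. It then lists at most $Q$ points of the unit ball. If $\log Q\le K/256$, the probability that some listed point $p$ has $\langle u,p\rangle\ge1/8$ is at most*

$$\frac{256}K\Big(\frac{16\Lambda Q}{\rho^2}+\log2\Big).$$

*Proof.* By Gram–Schmidt, we may assume that each measurement vector $w_m$ is either zero or a unit vector orthogonal to the earlier ones with the same index $i$. Given $u$ and the past, the answer to a nonzero measurement is then $\mathcal N(\langle w_m,u\rangle,\rho^2/D)$.

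Let $Y$ be the sequence of answers. In this proof $u_\ell$ denotes a coordinate of $u$, and $u_{-\ell}$ the other coordinates. By independence of the coordinates,

$$I(u;Y)\le\sum_\ell I(u_\ell;Y\mid u_{-\ell}).$$

Fix $\ell$ and $u_{-\ell}$. Let $P_0,P_+,P_-$ be the laws of $Y$ for the three values of $u_\ell$. Let $p_v$ be their prior weights and $\bar P$ their mixture, so that $dP_v/d\bar P\le D$.

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use $\mathsf h^2\le\mathrm{KL}$, and the reverse bound

$$\mathrm{KL}(P\|P')\le(2+\log D)\,\mathsf h^2(P,P')\qquad\text{when }dP/dP'\le D$$

(Birgé and Massart, 1998). The latter follows by integrating the inequality $a\log a-a+1\le(2+\log D)(\sqrt a-1)^2$, valid for $0\le a\le D$.

The triangle inequality for $\mathsf h$ and the convexity of $\mathsf h^2$ give

$$\sum_vp_v\mathsf h^2(P_v,\bar P)\le4\sum_vp_v\mathsf h^2(P_0,P_v).$$

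The chain rule gives

$$\mathrm{KL}(P_0\|P_\pm)=\frac D{2K\rho^2}\,\mathbb E_{P_0}\sum_mw_{m,\ell}^2 .$$

Since $2+\log D\le2\Lambda$ and $p_\pm=K/D$, we obtain

$$\sum_vp_v\mathrm{KL}(P_v\|\bar P)\le\frac{8\Lambda}{\rho^2}\,\mathbb E_{P_0}\sum_mw_{m,\ell}^2 .$$

Average over $u_{-\ell}$. Removing the conditioning on $u_\ell=0$ costs at most a factor $2$, because $\mathbb P(u_\ell=0)\ge1/2$. Summing over $\ell$ gives $I(u;Y)\le16\Lambda Q/\rho^2$.

If $u$ and $Y$ were independent, (9) would bound the probability of the event in the lemma by $Qe^{-K/128}\le e^{-K/256}$. By data processing applied to the indicator of that event, its true probability is at most $(I(u;Y)+\log2)/(K/256)$. ∎

**Proof of Theorem 3.**

*Parameters.* Set

$$K=\lceil C_2\Lambda\rceil\vee\lceil k/16\rceil,\quad\rho=\frac{c_1\rho_*}\Lambda,\quad J=\Big\lfloor\frac{c_1T}{\Lambda\rho_*}\Big\rfloor,\quad Q=\Big\lfloor\frac{c_1K\rho^2}\Lambda\Big\rfloor .$$

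We choose $C_2$ large, then $c_1$ small, and then $C$ large. By (4), we have $K\le D/4$, $J\ge2$, $Q\ge2$ and $\rho\ge J\vee(D/K)$. Also

$$k/16\le K\le2C_2\Lambda k,\qquad J\le\sqrt{nd},\qquad Q\le nd^2 .$$

With these choices, Lemma 6 applies with a bound of at most $1/20$, and $J^2Qe^{-K/128}\le1/10$.

The support size of $u_t$ is binomial with mean $2K$, and the conditions on $u_t$ hold when that size lies in $[K,4K]$. By Chernoff and Gaussian tail bounds, the data fail to be regular with probability at most

$$2Je^{-K/4}+nJe^{-D/2}+2DJ\exp\Big(-\frac{\beta^2nD}{2K\rho^2}\Big)\le\frac1{10}.$$

The last term is controlled by $nD/(K\rho^2)\ge\Lambda/(6C_2c_1^2)$, which follows from $\rho_*^2\le nd/k$.

*A reference run.* Consider an algorithm that makes at most $JQ/4$ queries to the $F_i$. Append its output as one more query, so that there are at most $JQ/2$.

Define $F_i^{[m]}$ from $F_i$ by replacing, for all $t>m$, both $\Gamma(z_t)$ and $\gamma(z_t)$ by $0$, and $\psi(z_t)$ by $2+z_t$. For $m<J$, this function is determined by the first $m$ stages, apart from the single term

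$$-\kappa\,\omega(\theta-m)\,\gamma(z_m)\,\langle u_{m+1}+\zeta_{m+1,i},\ \pi(y^{m+1})\rangle .$$

So, given those stages, a partial derivative of $F_i^{[m]}$ is computable from one linear measurement of $u_{m+1}+\zeta_{m+1,i}$.

The *reference run* keeps a counter $m$, initially $0$. At a query point $x$, it first increases $m$ by one if $m<J$ and $z_{m+1}(x)\ge1/8$. It then answers the query using $F_i^{[m]}$.

Call a query *premature* if $z_t(x)\ge1/8$ for some $t\ge m+2$, where $m$ is the counter before the query. After the counter update at a query that is not premature, $F_i^{[m]}=F_i$ near $x$. So if no query of the reference run is premature, the reference run is the true run.

While the counter is at most $t-2$, the reference run is determined by the algorithm's random seed and the stages before $t$. These are independent of $u_t$. By (9) and a union bound over queries and over $t$, a premature query occurs with probability at most $J^2Qe^{-K/128}\le1/10$.

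*Counting stages.* Call stage $t$ *fast* if the counter reaches $t$ at most $Q$ queries after reaching $t-1$. Condition on the seed and the stages before $t$. This determines the run up to the moment when the counter reaches $t-1$, if it does.

Continue from that moment with the counter frozen, and list $\pi(y^t)$ for the next $Q$ query points. This is a strategy of the kind in Lemma 6. It agrees with the reference run until the counter moves, so it succeeds whenever stage $t$ is fast. Each stage is therefore fast with probability at most $1/20$.

Reaching $m=J$ within $JQ/2$ queries requires at least $J/2$ fast stages. By Markov's inequality, this has probability at most $1/10$.

If the counter stays below $J$ and no query is premature, then $z_J(x_{\rm out})<1/8$. Thus $\mathbb P(z_J(x_{\rm out})\ge1/8)\le1/5$ in the true run. Conditional on regularity, this probability is at most $2/9$. Hence there are fixed regular data for which it is at most $1/4$.

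*Rescaling.* Put

$$g=\frac{\sqrt{2C_2\Lambda}}{c_0}\,\epsilon,\qquad R=\frac{C_0\rho g}L,\qquad f_i(x)=gR\,F_i\Big(\frac{x-x_0}R\Big).$$

A query to $f_i$ is equivalent to a query to $F_i$. By Lemma 5(a), A1 holds. For small $c_1$, the same lemma gives

$$\|\nabla f_i\|\le C_0\rho g\le\rho_*\epsilon\le\sigma,\qquad f(x_0)-\inf f\le\frac{C_0^2J\rho g^2}L\le\frac{T\epsilon^2}L=\Delta .$$

Since $K\le2C_2\Lambda k$, we have $\|\cdot\|_{(k)}\ge\|\cdot\|_{(K)}/\sqrt{2C_2\Lambda}$. Lemma 5(b) therefore gives $\|\nabla f(x)\|_{(k)}>\epsilon$ whenever $z_J((x-x_0)/R)<1/8$.

Finally, the cost of $JQ/4$ queries is

$$\frac{JQ}{4d}=\Omega\Big(\frac1d\cdot\frac T{\Lambda\rho_*}\cdot\frac{k\rho_*^2}{\Lambda^3}\Big)=\Omega\Big(\frac{E_kT}{\Lambda^4}\Big),$$

with an implied constant that does not depend on $C$. For large $C$, this is at least the budget in the theorem. ∎
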